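\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\LL}{\mathfrak{L}_n}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Sparsity-Promoting Abstraction of Consensus Networks\\ without Bad Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse consensus networks are commonly designed by minimizing a nonconvex sparsity-promoting cost, with no guarantee on the local minimizer that is found. We construct a smooth cost, in the link weights and some auxiliary variables, that has no bad local minimizers. For every connected undirected linear consensus network on $n$ nodes and every $d>2$, \emph{every} local minimizer has at most $dn/2$ links and preserves all normalized homogeneous systemic performance measures within relative error $\sqrt{8d}/(d+2)$. This is exactly the twice-Ramanujan tradeoff. The same holds for an $\ell_0$-regularized cost at every point that cannot be improved by changing a single link. The proofs rest on a convexity property that determinants share with volumes of convex bodies. Both guarantees therefore extend, with the same constants, to nonsmooth networks whose couplings are arbitrary seminorms. In particular, every sum of seminorms on $\R^n$ is approximated within $1\pm\epsilon$ by at most $4n/\epsilon^2$ reweighted terms, although we give no efficient algorithm for this case. Finally, we show that once a homogeneous systemic measure is smoothed by a barrier term, its $\ell_0$-regularized and reweighted-$\ell_1$ design problems have only sparse and nearly optimal local minimizers, for suitably chosen penalty parameters.
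\end{abstract}

\section{Introduction}

Each feedback link of a dynamical network has to be built and maintained, so one would like to reach a given performance with few links. The standard tool in control is regularization. One adds the number of links, or a concave surrogate for it, to a performance cost and runs a local method \cite{CWB,LFJ,FLJ,HJ,FDP}. The approach is flexible and can start from an existing design. Its weakness is that the cost is nonconvex, so the method may stop at a poor network.

Siami and Motee \cite{SM} criticize these methods for their lack of guarantees, and they show that the $\ell_1$ relaxation can return a complete graph. They propose network abstraction as an alternative. Using the theorem of Batson, Spielman and Srivastava \cite{BSS}, they prove that every undirected linear consensus network has a reweighted subnetwork with $dn/2$ links that preserves all homogeneous systemic performance measures within $\sqrt{8d}/(d+2)$. That guarantee belongs to one carefully scheduled construction. Their paper leaves open whether a sparsity-promoting cost can carry a comparable guarantee.

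The goal of this paper is to show that a suitable cost carries the \emph{same} guarantee at all of its local minimizers. Our contributions are as follows.

\noindent (i) We give an $\ell_0$-regularized cost such that every network that cannot be improved by adding, deleting or reweighting one link is a $(\sqrt{8d}/(d+2),d)$-abstraction (Theorem \ref{th-l0}). For linear networks, single-link moves made in any order come within any fixed relative margin of these bounds after a number of moves that is linear in the number of links (Proposition \ref{prop-alg}).

\noindent (ii) We give a smooth cost with the same property at every local minimizer in the ordinary sense (Theorem \ref{th-smooth}).

\noindent (iii) The two theorems hold, with unchanged constants, for nonsmooth networks whose couplings are seminorms involving any number of agents. They also hold in every convex cone with a logarithmically homogeneous self-concordant barrier, with the barrier parameter in place of the dimension (Corollaries \ref{cor-net} and \ref{cor-exist}).

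\noindent (iv) For any homogeneous systemic measure, smoothed by a barrier, we prove similar guarantees for network design with the $\ell_0$ penalty and with the logarithmic penalty of reweighted $\ell_1$ minimization (Theorem \ref{th-design}). Without smoothing, the $\ell_0$ problem can have single-link minimizers that lose a factor of order $n$ (Example \ref{ex-bad}).

Several earlier ideas are close to ours. The use of an upper and a lower barrier is due to \cite{BSS}, and the existence statement for linear networks is theirs; see \cite{SHS} for summands of higher rank. Exchange methods with guarantees are known for the one-sided problems of experimental design \cite{ALSW,MSTX,LZ}. Discrepancy arguments \cite{RR20} and the variational argument of Friedland \cite{Friedland}, which minimizes two barriers minus a quadratic, reduce the support in stages and give the order $n/\epsilon^2$. Coordinate-wise optimality for sparse problems is studied in \cite{BE}, and guarantees for local minimizers of concave penalties appear in another setting in \cite{PP}. We know of no earlier fixed cost all of whose local minimizers are two-sided sparsifiers of linear size.

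For sums of arbitrary norms, \cite{JLLS} gives $n/\epsilon^2$ terms up to polylogarithmic factors. For hypergraph cuts \cite{CKN} and for sums of absolute values \cite{Talagrand}, the classical bound is $\mathcal O(n\log n/\epsilon^2)$. Reis and Rothvoss \cite{RR26} removed the factor $\log n$ in the latter case, with an argument that also uses volumes of convex bodies. This subject is developing quickly, and we claim no priority for the order $n/\epsilon^2$ by itself. What (iii) adds is the twice-Ramanujan constant, for every $d>2$ and at every local minimizer.

\section{Notation and Preliminaries}

The vector of all ones is $\one$, the centering matrix is $M_n=I_n-\frac1n\one\one^{\rm T}$, and $\|z\|_0$ is the number of nonzero entries of $z$. For a link $e=\{i,j\}$, let $v_e$ be the difference of the $i$th and $j$th coordinate vectors. A graph with weights $w_e\ge0$ has Laplacian $L(w)=\sum_e w_ev_ev_e^{\rm T}$ and, if it is connected, effective resistances $r_e=v_e^{\rm T}L(w)^\dag v_e$. The set of Laplacians of connected graphs on $n$ nodes is $\LL$.

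A cone $\KK$ in a finite-dimensional real vector space $\XX$ is \emph{proper} if it is closed and convex, has nonempty interior, and contains no line. We write $\varphi\preceq\psi$ when $\psi-\varphi\in\KK$.

The design parameter is a real number $d>2$. Throughout,
\begin{equation}
\theta:=\sqrt{2/d}\in(0,1),\qquad \epsilon(y):=\frac{2y}{1+y^2}.
\end{equation}
Then $\epsilon(\theta)=\sqrt{8d}/(d+2)$, and
\begin{equation}\label{eq-eps}
\frac{1+\epsilon(y)}{1-\epsilon(y)}=\Big(\frac{1+y}{1-y}\Big)^2\qquad(0\le y<1).
\end{equation}

We use two classical facts from convex geometry. Let $X$ be a Euclidean space of dimension $\nu$. The \emph{Wulff shape} of a continuous function $\varphi$ on the unit sphere of $X$ is
\[
W(\varphi):=\{p\in X:\ \langle p,x\rangle\le\varphi(x)\text{ for all unit vectors }x\}.
\]
Let $S_W$ denote the surface area measure of a convex body $W$.

\noindent (F1) \emph{Aleksandrov's variational lemma} \cite[Sec.~7.5]{Schneider}. If $\varphi>0$ and $g$ are continuous, then $\delta\mapsto\vol W(\varphi+\delta g)$ is differentiable at $0$, with derivative $\int g\,dS_{W(\varphi)}$.

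\noindent (F2) \emph{Monotonicity of mixed volumes} \cite[Sec.~5.1]{Schneider}. If $g$ is the support function of a compact convex set $K$, then $\int g\,dS_W$ is $\nu$ times the mixed volume of $K,W,\dots,W$. In particular, it does not decrease when $W$ is enlarged.

\section{Problem Statement}

\subsection{Network Models}

A \emph{linear consensus network} is governed by
\begin{equation}\label{eq-lin}
\dot x=-Lx+\xi,\qquad y=M_nx,\qquad L\in\LL .
\end{equation}
Its couplings are $g_e=w_ev_ev_e^{\rm T}$ for the links $e\in\EE$, and their sum is $f=L$. Matrices are ordered by the positive semidefinite cone.

A \emph{nonsmooth consensus network} is governed by
\begin{equation}\label{eq-ns}
\dot x\in-\partial f(x)+\xi,\qquad y=M_nx,\qquad f=\sum_{e\in\EE}g_e .
\end{equation}
Here each coupling $g_e$ is a nonzero seminorm on $\R^n$, and $f$ vanishes exactly on the multiples of $\one$. Functions are ordered pointwise. The choice $g_e(x)=w_e|x_i-x_j|$ gives the sign protocol. The choice $g_e(x)=w_e(\max_{i\in e}x_i-\min_{i\in e}x_i)$ couples a group $e$ of agents of any size. We call $e$ a link in all cases.

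The following setting covers both models.

\begin{assumption}\label{as}
The cone $\KK\subset\XX$ is proper, the couplings $g_e$, $e\in\EE$, are $m$ nonzero elements of $\KK$, and $f=\sum_eg_e$ lies in $\inte\KK$.
\end{assumption}

A reweighted subnetwork is described by $z\in\R_+^m$ and $f_z:=\sum_ez_eg_e$. Link $e$ is \emph{present} if $z_e>0$ and \emph{absent} otherwise.

\subsection{Homogeneous Systemic Performance Measures}

Following \cite{SM}, a \emph{homogeneous systemic measure} is a positive convex function $\rho$ of the network that is nonincreasing in the order $\preceq$ and satisfies $\rho(cf)=c^{-\alpha}\rho(f)$ for all $c>0$, where $\alpha>0$. Its normalized index is $\Pi_\rho=\rho^{1/\alpha}$. For \eqref{eq-lin}, examples are the $\mathcal H_2$, $\mathcal H_\infty$ and Hankel norms.

We use the same definition for \eqref{eq-ns}. One example is the worst settling time from $\|y(0)\|=1$ with $\xi=0$. It equals $1/\min\{f(y):y\perp\one,\ \|y\|=1\}$, because $\frac{d}{dt}\|y\|=-f(y)/\|y\|$ and a trajectory started at a minimizer moves radially.

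\begin{definition}[\cite{SM}]
The network $f_z$ is an \emph{$(\epsilon,d)$-abstraction} of $f$ if $\|z\|_0\le dn/2$ and $|\Pi_\rho(f)-\Pi_\rho(f_z)|\le\epsilon\,\Pi_\rho(f_z)$ for every homogeneous systemic measure $\rho$.
\end{definition}

By monotonicity and homogeneity, the second requirement follows from
\begin{equation}\label{eq-sand}
(1-\epsilon)f\preceq f_z\preceq(1+\epsilon)f .
\end{equation}

\subsection{Volume Functions}

\begin{definition}\label{def-vol}
Under Assumption \ref{as}, a continuous function $V:\XX\to\R_+$ is a \emph{volume function of degree} $\nu>0$ if it has the following properties.

\noindent 1. It is positive on $\inte\KK$, zero elsewhere, and nondecreasing in the order $\preceq$. Moreover, $V(c\varphi)=c^\nu V(\varphi)$ for $c>0$.

\noindent 2. For each $\varphi\in\inte\KK$, the derivative $D_\varphi(g):=\frac{d}{d\delta}\log V(\varphi+\delta g)\big|_{\delta=0}$ exists and is linear in $g\in\XX$.

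\noindent 3. For each $\varphi\in\inte\KK$ and each link $e$, the function $\delta\mapsto V(\varphi+\delta g_e)$ is convex on the interval where it is positive.
\end{definition}

\begin{lemma}\label{lem-tan}
For $\varphi\in\inte\KK$ and $e\in\EE$, we have $D_\varphi(\varphi)=\nu$, $D_\varphi(g_e)>0$, and
\begin{equation}\label{eq-tan}
V(\varphi+\delta g_e)\ \ge\ V(\varphi)\big(1+\delta D_\varphi(g_e)\big)\qquad\text{for all }\delta\in\R .
\end{equation}
\end{lemma}

\begin{proof}
The first identity follows from homogeneity. The function in property 3 is positive on an interval $(\delta_0,\infty)$ with $\delta_0<0$. Here $\delta_0$ is finite, since otherwise $-g_e\in\KK$. Convexity gives \eqref{eq-tan} on this interval. Letting $\delta\downarrow\delta_0$ gives $0\ge1+\delta_0D_\varphi(g_e)$. Hence $D_\varphi(g_e)>0$, and the right-hand side of \eqref{eq-tan} is nonpositive for $\delta\le\delta_0$.
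\end{proof}

\subsection{Regularized Abstraction Problems}

Fix a volume function of degree $\nu$ and put $T:=\nu/\theta$. For $z^-,z^+\in\R^m_+$ and $s\in(0,1)$, define
\begin{align}
\Phi(z^-,z^+,s):={}&-\log V\big(f_{z^-}-(1-s)f\big)-\log V\big((1+s)f-f_{z^+}\big)\nonumber\\
&+(T+\nu)\log(1+s)-(T-\nu)\log(1-s),\label{eq-Phi}
\end{align}
where $-\log0=+\infty$. If $\Phi(z,z,s)$ is finite, then \eqref{eq-sand} holds with $\epsilon=s$. The error level $s$ is a free variable, so the problems below constrain neither the accuracy nor the number of links to a prescribed value.

The \emph{$\ell_0$-regularized cost} is
\begin{equation}\label{eq-J0}
J_0(z):=\min_{0<s<1}\Phi(z,z,s)+\gamma\|z\|_0,\qquad \gamma:=-\log(1-\theta^2)=\log\frac d{d-2}.
\end{equation}
Since $\|z\|_0$ is discontinuous, the natural notion of local optimality for $J_0$ allows an arbitrary change in one link.

\begin{definition}
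Let $0\le\eta<1$. A point $z$ of finite cost is an \emph{$\eta$-single-link minimizer} of a cost $J$ if $J(z')\ge J(z)+\log(1-\eta^2)$ for every $z'\in\R_+^m$ that differs from $z$ in one entry. For $\eta=0$ we call it a \emph{single-link minimizer}.
\end{definition}

To obtain a continuous penalty, we give each link a gate $\sigma_e\in[0,\omega]$, where $\tanh\omega=\theta$. Put $z^\sigma_e:=z_e\exp(2\sigma_e-2\omega)$. For $\beta\in(0,1)$, the \emph{gated cost} is
\begin{equation}\label{eq-Jb}
J_\beta(z,\sigma,s):=\Phi(z^\sigma,z,s)+2\beta\sum_{e\in\EE}\log\cosh\sigma_e ,
\end{equation}
defined on $\R_+^m\times[0,\omega]^m\times(0,1)$. A link with $\sigma_e=\omega$ counts fully in the lower barrier and pays $\beta\gamma$. A link with $\sigma_e=0$ pays nothing and counts at a discount. For linear networks, $J_\beta$ is real analytic wherever it is finite. Local minimizers are always understood to have finite cost.

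All these minima are attained. Indeed, suppose that $z^-\le z^+$ entrywise and $\Phi$ is finite. Then both arguments of $V$ in \eqref{eq-Phi} are $\preceq2sf$, so
\[
\Phi\ \ge\ -2\nu\log(2s)-2\log V(f)-(T-\nu)\log(1-s).
\]
The right-hand side tends to infinity as $s\to0$ or $s\to1$. Also $z_e^+g_e\preceq2f$, which bounds $z^+$. The sublevel sets of $\Phi$ in this region are therefore compact, and both penalties are lower semicontinuous.

\section{Examples of Volume Functions}\label{sec-ex}

In the first two examples, $X$ is the orthogonal complement of the kernel of $f$, and $\nu=\dim X$. Every $g_e$ vanishes on this kernel, so inequalities on $X$ extend to $\R^n$. For the networks \eqref{eq-lin} and \eqref{eq-ns}, $X=\one^\perp$ and $\nu=n-1$.

\subsection{Linear Networks}

Let $\XX$ be the space of symmetric operators on $X$, with the positive semidefinite cone. Let $V(\varphi)=\det\varphi$ for $\varphi\succeq0$, and $V(\varphi)=0$ otherwise. Up to a constant, $V(L)$ is the reciprocal of the uncertainty volume in \cite{SM}. Properties 1 and 2 hold, with $D_\varphi(g)=\tr(\varphi^{-1}g)$. For $g\succeq0$, the second derivative of $V$ in direction $g$ is
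\[
V(\varphi)\Big[\big(\tr(\varphi^{-1}g)\big)^2-\tr\big((\varphi^{-1}g)^2\big)\Big]\ \ge\ 0,
\]
because $\varphi^{-1}g$ has nonnegative eigenvalues. This is property 3. For couplings of rank one, \eqref{eq-tan} is an equality whenever its right-hand side is positive.

\subsection{Nonsmooth Networks}

For \eqref{eq-ns}, the body $W(f)=\partial f(0)$ consists of the constant disturbances under which consensus remains an equilibrium. Its volume takes the place of the determinant.

\begin{proposition}\label{prop-wulff}
Let the $g_e$ be nonzero seminorms. Let $\XX$ be their linear span, viewed as functions on $X$, and let $\KK$ be the set of nonnegative functions in $\XX$. Then Assumption \ref{as} holds, and $V(\varphi)=\vol W(\varphi)$ is a volume function of degree $\nu$.
\end{proposition}

\begin{proof}
The function $f\in\XX$ is positive on the unit sphere of $X$. Hence $\KK$ is proper, and its interior consists of the functions in $\XX$ that are positive on the sphere.

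Every $\varphi\in\XX$ is even. If its minimum on the sphere is negative, then $W(\varphi)$ is empty. If the minimum is $c\ge0$, then $W(\varphi)$ contains the ball of radius $c$, and it lies in a slab of width $2c$ and in the ball of radius $\max\varphi$. Thus $V$ is positive exactly on $\inte\KK$ and tends to zero at the boundary of $\KK$. Monotonicity and homogeneity are immediate, and together they give continuity on $\inte\KK$.

Property 2 follows from (F1). For property 3, (F1) shows that
\[
\frac d{d\delta}V(\varphi+\delta g_e)=\int g_e\,dS_{W(\varphi+\delta g_e)}
\]
wherever $\varphi+\delta g_e$ is positive on the sphere. The seminorm $g_e$ is a support function, and the body $W(\varphi+\delta g_e)$ grows with $\delta$. By (F2), the derivative is nondecreasing in $\delta$.
\end{proof}

The proof does not require $\varphi$ to be convex. This matters because the arguments of $V$ in \eqref{eq-Phi} are differences of seminorms.

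\subsection{Cones with Self-Concordant Barriers}

Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for a proper cone $\KK$. Put $V=e^{-F}$ on $\inte\KK$ and $V=0$ elsewhere. For $\varphi\in\inte\KK$ and $g\in\KK$, one has
\[
F''(\varphi)[g,g]^{1/2}\le-F'(\varphi)[g]
\]
by \cite[Sec.~2.3]{NN}. Hence $V'[g]\ge0$ and $V''[g,g]=V\cdot\big(F'[g]^2-F''[g,g]\big)\ge0$. Since $F$ tends to infinity at the boundary, $V$ is a volume function of degree $\nu$ for any couplings that satisfy Assumption \ref{as}.

\section{Local Minimizers with Guaranteed Bounds}

In this section, Assumption \ref{as} holds and $V$ is a volume function of degree $\nu$.

\subsection{A Certificate for Sparsity and Accuracy}

Suppose that $\Phi(z,z,s)$ is finite. Define the linear functionals
\[
a:=D_{f_z-(1-s)f},\qquad b:=D_{(1+s)f-f_z},
\]
and write $a_e=a(g_e)>0$ and $b_e=b(g_e)>0$. The \emph{imbalance} and the \emph{load} of link $e$ are
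\begin{equation}
\kappa_e:=\frac{a_e-b_e}{a_e+b_e},\qquad \mu_e:=\frac{z_e(a_e+b_e)}2 .
\end{equation}
Thus $z_ea_e=\mu_e(1+\kappa_e)$ and $z_eb_e=\mu_e(1-\kappa_e)$. The next lemma shows that large loads force sparsity and small imbalances force accuracy.

\begin{lemma}\label{lem-cert}
Let $\eta\ge0$, $\theta+2\eta<1$ and $\mu_0>0$. Suppose that $\partial_s\Phi(z,z,s)=0$ and that

\noindent (i) $\kappa_e\le\theta+\eta$ for every link;

\noindent (ii) $|\kappa_e|\le\eta$ and $\mu_e\ge\mu_0$ for every present link.

\noindent Then
\[
\|z\|_0\le\frac{T}{(1-\eta)\mu_0}\qquad\text{and}\qquad s\le\epsilon(\theta+2\eta).
\]
\end{lemma}

\begin{proof}
Put $A=a(f_z)$ and $B=b(f_z)$. The identity $D_\varphi(\varphi)=\nu$ gives
\begin{equation}\label{eq-euler}
(1-s)\,a(f)=A-\nu,\qquad (1+s)\,b(f)=B+\nu .
\end{equation}
Stationarity in $s$ reads
\[
a(f)+b(f)=\frac{T-\nu}{1-s}+\frac{T+\nu}{1+s}.
\]
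By \eqref{eq-euler}, this is
\begin{equation}\label{eq-between}
\frac{A-T}{1-s}+\frac{B-T}{1+s}=0,
\end{equation}
so $T$ lies between $A$ and $B$. Let $M=\sum_e\mu_e$. By (ii), both $A$ and $B$ belong to $[(1-\eta)M,(1+\eta)M]$, and hence so does $T$. Therefore
\[
\mu_0\|z\|_0\le M\le \frac{T}{1-\eta},
\]
which is the first claim. We also obtain $\nu=\theta T\le(\theta+\eta)M$.

By (i), $a_e/b_e\le(1+\theta+\eta)/(1-\theta-\eta)$ for every link. Since $f=\sum_eg_e$, the same bound holds for $a(f)/b(f)$. Using \eqref{eq-euler} again,
\[
\frac{1+s}{1-s}=\frac{B+\nu}{A-\nu}\cdot\frac{a(f)}{b(f)}
\le\frac{1+\theta+2\eta}{1-\theta-2\eta}\cdot\frac{1+\theta+\eta}{1-\theta-\eta}
\le\Big(\frac{1+\theta+2\eta}{1-\theta-2\eta}\Big)^2 .
\]
The second claim now follows from \eqref{eq-eps}.
\end{proof}

\subsection{The $\ell_0$-Regularized Cost}

\begin{theorem}\label{th-l0}
Every single-link minimizer $z$ of $J_0$ satisfies
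\[
\|z\|_0\le\frac{d\nu}2,\qquad
\Big(1-\frac{\sqrt{8d}}{d+2}\Big)f\ \preceq\ f_z\ \preceq\ \Big(1+\frac{\sqrt{8d}}{d+2}\Big)f .
\]
More generally, let $0\le\eta<\theta$ and $\theta+2\eta<1$. Then every $\eta$-single-link minimizer has at most $\nu/(\theta-\eta)^2$ links and satisfies \eqref{eq-sand} with $\epsilon=\epsilon(\theta+2\eta)$.
\end{theorem}

\begin{proof}
Let $s$ attain the minimum in \eqref{eq-J0}, so that $\partial_s\Phi(z,z,s)=0$. Let $z'$ be obtained by changing $z_e$ to $z_e+\delta\ge0$, and put
\[
P_e(\delta):=(1+\delta a_e)(1-\delta b_e).
\]
If $P_e(\delta)>0$, then both factors are positive, and Lemma \ref{lem-tan} gives
\begin{equation}\label{eq-move}
\Phi(z',z',s)\le\Phi(z,z,s)-\log P_e(\delta).
\end{equation}
The hypothesis on $z$ therefore implies
\begin{equation}\label{eq-test}
(1-\eta^2)\,(1-\theta^2)^{\|z'\|_0-\|z\|_0}\,P_e(\delta)\ \le\ 1 .
\end{equation}
This also holds trivially if $P_e(\delta)\le0$. The concave quadratic $P_e$ has $P_e(0)=1$, and it attains its maximum at
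\[
\delta_e^*=\frac{a_e-b_e}{2a_eb_e},\qquad P_e(\delta_e^*)=\frac1{1-\kappa_e^2}.
\]

\emph{Adding weight.} If $\kappa_e>0$, then $\delta_e^*>0$ is an admissible change, and it adds at most one link. By \eqref{eq-test}, $1-\kappa_e^2\ge(1-\eta^2)(1-\theta^2)$. Hence $\kappa_e\le\theta+\eta$ for every link.

\emph{Deleting or reweighting.} Let $e$ be present. Taking $\delta=-z_e$ in \eqref{eq-test} gives
\begin{equation}\label{eq-del}
P_e(-z_e)\le\frac{1-\theta^2}{1-\eta^2}\le1-\theta^2+\eta^2<1 .
\end{equation}
Since $P_e\ge1$ between $0$ and $\delta_e^*$, it follows that $\delta^*_e>-z_e$. The change $\delta_e^*$ is thus admissible and keeps the link, so \eqref{eq-test} gives $|\kappa_e|\le\eta$. Consequently,
\[
P_e(-z_e)=(1-\mu_e\kappa_e)^2-\mu_e^2\ \ge\ 1-2\eta\mu_e-\mu_e^2 .
\]
Together with \eqref{eq-del}, this yields $(\mu_e+\eta)^2\ge\theta^2$, that is, $\mu_e\ge\theta-\eta$.

Lemma \ref{lem-cert} now applies with $\mu_0=\theta-\eta$. Since $\theta(1-\eta)\ge\theta-\eta$, it gives $\|z\|_0\le\nu/(\theta-\eta)^2$ and $s\le\epsilon(\theta+2\eta)$. The first statement is the case $\eta=0$.
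\end{proof}

\subsection{The Gated Cost}

\begin{theorem}\label{th-smooth}
Let $0<\beta<1$. Every local minimizer $(z,\sigma,s)$ of $J_\beta$ satisfies $\|z\|_0\le d\nu/(2\beta)$, and \eqref{eq-sand} holds with $\epsilon=\sqrt{8d}/(d+2)$. Moreover, $\sigma_e=\omega$ on the present links and $\sigma_e=0$ on the absent links.
\end{theorem}

\begin{proof}
In this proof let $a=D_{f_{z^\sigma}-(1-s)f}$ and $b=D_{(1+s)f-f_z}$. These agree with the functionals in Lemma \ref{lem-cert} once we have shown that $z^\sigma=z$.

\emph{Absent links.} If $z_e=0$, the cost depends on $\sigma_e$ only through its strictly increasing penalty. Hence $\sigma_e=0$. The derivative in $z_e$ is then $b_e-e^{-2\omega}a_e$, and it must be nonnegative. Since $e^{2\omega}=(1+\theta)/(1-\theta)$, we obtain $\kappa_e\le\theta$.

\emph{Present links.} If $z_e>0$, stationarity in $z_e$ gives
\begin{equation}\label{eq-mu}
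z_e^\sigma a_e=z_eb_e=:\mu>0 .
\end{equation}
The derivative of the cost in $\sigma_e$ is $2(\beta\tanh\sigma_e-\mu)$. It is negative if $\sigma_e=0$, so $\sigma_e>0$.

Suppose that $0<\sigma_e<\omega$. Then $\mu=\beta\tanh\sigma_e$. For small real $p$ and $q$, replace $z_e$ by $z_e\exp(q)$ and $\sigma_e$ by $\sigma_e+(p-q)/2$. This multiplies $z_e^\sigma$ by $\exp(p)$. By Lemma \ref{lem-tan}, the cost changes by at most
\[
H(p,q)=-\log\big(1+\mu(e^p-1)\big)-\log\big(1-\mu(e^q-1)\big)
+2\beta\log\frac{\cosh\big(\sigma_e+\frac{p-q}2\big)}{\cosh\sigma_e}.
\]
The function $H$ and its gradient vanish at the origin. With $\chi=\frac\beta2(1-\tanh^2\sigma_e)$, its Hessian there is
\[
\begin{bmatrix}\mu^2-\mu+\chi&-\chi\\-\chi&\mu^2+\mu+\chi\end{bmatrix},
\]
whose determinant is $\mu^2(\mu^2+2\chi-1)$. But
\[
\mu^2+2\chi=\beta^2\tanh^2\sigma_e+\beta(1-\tanh^2\sigma_e)\le\beta<1 .
\]
The determinant is therefore negative, and $H$ takes negative values arbitrarily close to the origin. This contradicts local minimality.

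Hence $\sigma_e=\omega$ on every present link, and $z^\sigma=z$. By \eqref{eq-mu}, a present link has $\kappa_e=0$ and $\mu_e=\mu$. At the endpoint $\omega$ the derivative in $\sigma_e$ must be nonpositive, so $\mu_e\ge\beta\theta$. The cost is also stationary in $s$. Lemma \ref{lem-cert}, with $\eta=0$ and $\mu_0=\beta\theta$, completes the proof.
\end{proof}

\begin{remark}
For linear networks, $H$ is the exact change of the cost. The proof then shows that every point satisfying the first-order optimality conditions either obeys the bounds of Theorem \ref{th-smooth} or is a strict saddle. In the second case, there is a direction of negative curvature that involves only one link.
\end{remark}

\subsection{Existence and Algorithms}

\begin{corollary}\label{cor-net}
Consider a linear network \eqref{eq-lin} or a nonsmooth network \eqref{eq-ns} on $n\ge2$ nodes, with its volume function from Section \ref{sec-ex}. Let $d>2$ and $\beta=1-1/n$. Then every single-link minimizer of $J_0$ and every local minimizer of $J_\beta$ is a $\big(\frac{\sqrt{8d}}{d+2},d\big)$-abstraction.
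\end{corollary}

\begin{proof}
Apply Theorems \ref{th-l0} and \ref{th-smooth} with $\nu=n-1$.
\end{proof}

\begin{corollary}\label{cor-exist}
Let $0<\epsilon<1$, and suppose that one of the following holds.

\noindent (i) The $g_e$ are seminorms on a real vector space of dimension $\nu$.

\noindent (ii) Assumption \ref{as} holds, and $\KK$ has a $\nu$-logarithmically homogeneous self-concordant barrier.

\noindent Then there is $z\in\R_+^m$ that satisfies \eqref{eq-sand} and
\[
\|z\|_0\le\frac{\big(1+\sqrt{1-\epsilon^2}\big)^2}{\epsilon^2}\,\nu\le\frac{4\nu}{\epsilon^2}.
\]
\end{corollary}

\begin{proof}
In case (i), discard zero terms and factor out the common kernel, which can only lower $\nu$. Choose $\theta=\epsilon/(1+\sqrt{1-\epsilon^2})$, so that $\epsilon(\theta)=\epsilon$. Apply Theorem \ref{th-l0} to a global minimizer of $J_0$.
\end{proof}

\begin{remark}
Case (i) includes subspaces of $\ell_1^m$ and Minkowski sums of origin-symmetric convex bodies. Evaluating the max--min couplings at indicator vectors shows that every weighted hypergraph on $n$ nodes has a $(1\pm\epsilon)$ cut sparsifier with at most $4(n-1)/\epsilon^2$ hyperedges. For $\epsilon>n^{-1/2}$, the order $n/\epsilon^2$ is already necessary for cuts in graphs \cite{Andoni}. In case (ii), Saunderson \cite{Saunderson} proved the bound $\lceil4\nu/\epsilon^2\rceil$ under an additional condition on the barrier, and a bound of order $\nu^2/\epsilon^2$ without it. Corollary \ref{cor-exist} needs no additional condition.
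\end{remark}

The proof of Theorem \ref{th-l0} uses \eqref{eq-test} for only two values of $\delta$ per link. This leads to the following procedure, for a tolerance $\eta>0$ as in that theorem.

\medskip
\noindent\textbf{Algorithm 1 (single-link descent).} Start from any $z$ of finite cost.

\noindent 1. Minimize $\Phi(z,z,s)$ over $s$, and compute all $a_e$ and $b_e$.

\noindent 2. Look for a link $e$ and a value $\delta\in\{\delta_e^*,-z_e\}$ with $z_e+\delta\ge0$ that violate \eqref{eq-test}.

\noindent 3. If there is none, return $z$. Otherwise make any one such change and go to step 1.
\medskip

\begin{proposition}\label{prop-alg}
Started at $z^0$, Algorithm 1 makes at most $(J_0(z^0)-\min J_0)/\eta^2$ moves. Its output has at most $\nu/(\theta-\eta)^2$ links and satisfies \eqref{eq-sand} with $\epsilon=\epsilon(\theta+2\eta)$. For a linear network with $d\ge4$ and $z^0=\one$, the number of moves is at most $2m(\theta/\eta)^2$.
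\end{proposition}

\begin{proof}
By \eqref{eq-move}, each move lowers $J_0$ by more than $-\log(1-\eta^2)\ge\eta^2$. At termination, the proof of Theorem \ref{th-l0} applies. For a linear network, the two arguments of $V$ in $\Phi(z,z,s)$ have average $sf$. Concavity of $\log\det$ then gives $\Phi(z,z,s)\ge\Phi(\one,\one,s)$. Hence $J_0(\one)-\min J_0\le\gamma m$, and $\gamma\le2\theta^2$ when $d\ge4$.
\end{proof}

For linear networks, step 1 consists of an eigendecomposition and a scalar convex minimization. To check convexity, let $1+y_1,\dots,1+y_\nu$ be the eigenvalues of $f_z$ relative to $f$. The second derivative in $s$ is
\[
\sum_{i=1}^\nu\Big(\frac1{(s+y_i)^2}+\frac1{(s-y_i)^2}\Big)-\frac{T+\nu}{(1+s)^2}+\frac{T-\nu}{(1-s)^2}\ \ge\ \frac{2\nu}{s^2}-2\nu>0 .
\]

\section{Localized and Parallel Network Abstraction}

The localized and parallel schemes of \cite[Thms.~7 and 8]{SM} inherit these guarantees. Split the links of a linear or nonsmooth network into a base part, which stays unchanged, and $k$ nonempty groups. Write $f=f^{(0)}+f^{(1)}+\dots+f^{(k)}$, and let $n_i$ be the number of agents involved in group $i$. The groups need not be connected.

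\begin{corollary}
Replace each $f^{(i)}$, $1\le i\le k$, by any single-link minimizer of its own cost $J_0$, which depends on that group alone. Then group $i$ keeps at most $d(n_i-1)/2$ links, and the whole network satisfies \eqref{eq-sand} with $\epsilon=\sqrt{8d}/(d+2)$.
\end{corollary}

\begin{proof}
The kernel of $f^{(i)}$ has codimension at most $n_i-1$. Apply Theorem \ref{th-l0} to each group, and add the resulting inequalities to $(1-\epsilon)f^{(0)}\preceq f^{(0)}\preceq(1+\epsilon)f^{(0)}$.
\end{proof}

\section{Guarantees for $\ell_0$/$\ell_1$-Regularized Network Design}

We now turn to the design of a linear network when no reference network is given. The data are a connected set of candidate links, prices $c_e>0$, and a homogeneous systemic measure $\rho$ on $\LL$. Let $C(w)=\sum_ec_ew_e$ and $\nu=n-1$. The product $\Pi_\rho(L(w))\,C(w)$ is invariant under scaling and measures performance at unit expense. The benchmark is
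\[
\mathrm{OPT}:=\inf\big\{\Pi_\rho(L(w))\,C(w):\ L(w)\in\LL\big\},
\]
with no restriction on the number of links.

Put $h=1/\Pi_\rho$. This function is nondecreasing and homogeneous of degree one, hence continuous on $\LL$. It is also superadditive. Indeed, $\rho(L_i/h(L_i))=1$ for $i=1,2$, so convexity gives $\rho\big((L_1+L_2)/(h(L_1)+h(L_2))\big)\le1$. We extend $h$ to the Laplacians of all graphs by $h(Z)=\inf_{t>0}h(Z+tM_n)$. The extension is upper semicontinuous, and it remains nondecreasing, homogeneous and superadditive.

For $L\in\LL$, define the \emph{smoothed measure}
\begin{equation}\label{eq-R}
R(L):=\min_Z\big\{-(T-\nu)\log h(Z)-\log V(L-Z)\big\},
\end{equation}
where $V$ is the determinant on $\one^\perp$ and $Z$ ranges over the Laplacians with $Z\preceq L$. This set is compact, the objective is lower semicontinuous, and $Z=L/2$ has finite value. Hence the minimum is attained. We set $R=+\infty$ on disconnected graphs. The function $R$ is convex, because the objective in \eqref{eq-R} is jointly convex in $L$ and $Z$.

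\begin{theorem}\label{th-design}
The following statements hold for every homogeneous systemic measure $\rho$.

\noindent (i) Let $d>2$ and $\psi(y)=-\log(1-y)-y$. Every single-link minimizer $w\ge0$ of
\[
R(L(w))+C(w)+\psi(\theta)\,\|w\|_0
\]
has at most $d(n-1)/2$ links and satisfies $\Pi_\rho(L(w))\,C(w)\le(1-\theta)^{-2}\,\mathrm{OPT}$.

\noindent (ii) Let $d\ge32$. Every local minimizer $w\ge0$ of
\[
R(L(w))+C(w)+\theta^2\sum_e\log\Big(1+\frac{2c_ew_e}\theta\Big)
\]
has at most $2d(n-1)$ links and satisfies $\Pi_\rho(L(w))\,C(w)\le\frac{1+2\theta}{1-\theta}\,\mathrm{OPT}$.
\end{theorem}

\begin{proof}
Let $L=L(w)$, let $Z$ attain \eqref{eq-R}, and put $G=(L-Z)^\dag$ and $a_e=v_e^{\rm T}Gv_e$. Optimality of $Z$ under scaling gives $\tr(GZ)=T-\nu$. Therefore
\begin{equation}\label{eq-sum}
\sum_ew_ea_e=\tr(GL)=T .
\end{equation}
For $L'\in\LL$ and small $t>0$, compare $Z$ with $Z+tL'$. Since $h(Z+tL')\ge h(Z)+th(L')$, optimality gives
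\[
\tr(GL')\ \ge\ (T-\nu)\frac{h(L')}{h(Z)}\ \ge\ (T-\nu)\frac{h(L')}{h(L)} .
\]

Suppose that $a_e\le\Lambda c_e$ for all candidate links and that $a_e\ge c_e$ on the present links. Then $\tr(GL(w'))\le\Lambda C(w')$ for every design $w'$, and $C(w)\le T$ by \eqref{eq-sum}. Hence
\begin{equation}\label{eq-opt}
\Pi_\rho(L)\,C(w)\le\frac{\Lambda T}{T-\nu}\,\mathrm{OPT}=\frac{\Lambda}{1-\theta}\,\mathrm{OPT}.
\end{equation}
It remains to verify these two inequalities and to bound $y_e:=c_ew_e$ from below on the present links. Keeping $Z$ fixed shows that
\begin{equation}\label{eq-Rmove}
R(L+\delta v_ev_e^{\rm T})\le R(L)-\log(1+\delta a_e)
\end{equation}
whenever $w_e+\delta\ge0$ and $1+\delta a_e>0$.

(i) On a present link, small changes of both signs in \eqref{eq-Rmove} give $a_e=c_e$. If $y_e<1$, deleting the link changes the cost by at most $\psi(y_e)-\psi(\theta)$. Since $\psi$ is increasing on $[0,1)$, we conclude that $y_e\ge\theta$ on every present link. Thus $\|w\|_0\le T/\theta=d\nu/2$.

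On an absent link with $a_e>c_e$, take $\delta=1/c_e-1/a_e$. The cost changes by at most $\psi(\theta)-\psi(1-c_e/a_e)$, so $1-c_e/a_e\le\theta$. Therefore \eqref{eq-opt} holds with $\Lambda=1/(1-\theta)$.

(ii) Inequality \eqref{eq-Rmove} gives a smooth upper bound on the cost along coordinate $e$, with equality at $\delta=0$. This upper bound must have a local minimum there. The first-order condition is
\[
\frac{a_e}{c_e}\le1+\frac{\theta^2}{y_e+\theta/2},
\]
with equality on the present links. So \eqref{eq-opt} holds with $\Lambda=1+2\theta$. On a present link, the second-order condition is $a_e/c_e\ge\theta/(y_e+\theta/2)$. Combining the two conditions gives $y_e\ge\theta/2-\theta^2\ge\theta/4$, since $\theta\le1/4$. Thus $\|w\|_0\le4T/\theta=2d\nu$.
\end{proof}

\begin{remark}
The penalty in (ii) is the one underlying reweighted $\ell_1$ minimization \cite{CWB,LFJ}, with its offset tied to the desired accuracy. In (i), take the links of a given network $L_*$ as candidates, with unit prices and $\rho(L)=\min\{t:tL\succeq L_*\}$. After rescaling, every single-link minimizer is at least as good as $L_*$ in all homogeneous systemic measures, and its total weight is at most $(1-\theta)^{-2}$ times that of $L_*$. The factor in \cite[Prop.~1]{SM} is larger by $(1+\theta)^2$. As an existence bound, the smaller factor is known from experimental design \cite{LWZ}.
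\end{remark}

\section{Illustrative Examples}

\begin{example}
Start Algorithm 1 at a given linear network, so that $z=\one$. Then $A=B=\nu/s$, and \eqref{eq-between} gives $s=\theta$. Every imbalance is zero, and $\mu_e=w_er_e/\theta$. When $\mu_e<1$, deleting link $e$ changes $J_0$ by at most $\log(1-\theta^2)-\log(1-\mu_e^2)$. This is negative if
\[
w_er_e<2/d .
\]
The first deletion is thus governed by the scores used for sampling in \cite{SS,SM}. Later moves use $a_e$ and $b_e$, which account for the changes already made. In the uniformly weighted complete graph, $w_er_e=2/n$. This graph solves the $\ell_1$ problem in \cite[Sec.~VIII]{SM}, but it is not a single-link minimizer of its cost $J_0$ once $n>d$.
\end{example}

\begin{example}\label{ex-bad}
This example shows what can happen without smoothing. Let $n\ge3$, allow all links, and consider
\[
\frac1{\lambda_2(L(w))}+\sum_ew_e+\gamma_0\|w\|_0 ,
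\]
whose first term is the $\mathcal H_\infty$ norm. Give every link the weight $\bar w=\frac1n\sqrt{2/(n-1)}$, and let $\gamma_0=(n-2)\bar w$.

Increasing one weight leaves $\lambda_2=n\bar w$ unchanged. Decreasing it by $\delta\le\bar w$ lowers $\lambda_2$ by $2\delta$, and so raises the first term by at least $2\delta/(n\bar w)^2=(n-1)\delta$. The saving is $\delta$, plus $\gamma_0$ if $\delta=\bar w$. The complete graph is therefore a single-link minimizer. Its cost is at least $\gamma_0\binom n2=(n-2)\sqrt{(n-1)/2}$.

A star with weights $(n-1)^{-1/2}$ costs at most $(2+\sqrt2)\sqrt{n-1}$. The complete graph is worse by a factor of at least $(n-2)/5$.
\end{example}

\section{Discussion}

The guarantees of network abstraction are compatible with sparsity-promoting optimization, provided that the performance term is suitably chosen. With a volume barrier, the loss from deleting a link and the gain from adding one are controlled by the same two numbers $a_e$ and $b_e$. Local optimality then gives sparsity and accuracy together.

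The results have three limitations. First, they concern the costs constructed here and do not cover arbitrary regularized control objectives, as Example \ref{ex-bad} shows. Second, Algorithm 1 is slower than the nearly-linear time constructions of linear-size spectral sparsifiers \cite{LS}. Its advantages are that it accepts any starting network of finite cost and any order of moves. Third, the cost for nonsmooth networks involves volumes of Wulff shapes, and we do not know how to minimize it in polynomial time.

Any further class of couplings that admits a volume function of degree $\mathcal O(n)$ would inherit Theorems \ref{th-l0} and \ref{th-smooth}. Squares of seminorms, which model diffusion on hypergraphs, are a natural next case.

\end{document}
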